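# Bounding the Capacity of Closed-Loop Policies for Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic game can be a Markov potential game (MPG) for one family of policies and fail to be one for another. Valcarcel Macua, Zazo and Zazo (2018) made the great fish war an MPG with one parameter per agent, and proposed richer families as a route to exact equilibria. We bound how rich the family can be in two classes of games with scalar actions, when the potential must be valid from every initial state.

In common-pool games with strictly concave utilities and analytic policies, no agent can have two effective parameters once a rival has one. Their example is therefore optimal.

The second class has $S$ state components, strongly monotone drift and Gaussian noise, and each agent moves one component. We consider families with a small enough Lipschitz constant in which the rivals of an agent have infinitely many actions at every state and disagree with it about its action. If $m\ge1$ components are moved by no rival, the agent's policies in an MPG have metric entropy $O(\varepsilon^{-m})$, against $\Theta(\varepsilon^{-S})$ for all Lipschitz policies. When each reward is a common term plus a private utility of positive slope, we construct families that attain this bound, even with coupled dynamics.

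## 1 Introduction

In a stochastic game, several agents steer one dynamical system, and each collects its own discounted reward. When they use closed-loop policies, a deviation by one agent changes the future states, and through them the actions of everyone else. The game is a *Markov potential game* (MPG) if a single function records the gain from every unilateral deviation. An equilibrium can then be sought by maximizing that function.

Valcarcel Macua, Zazo and Zazo (2018), henceforth VZZ, proposed to fix a parametric family of policies first and to look for a potential afterwards. Their analytical example shows what this order can achieve. The great fish war of Levhari and Mirman (1980) is a noncooperative game with a shared state, yet it becomes an MPG when each agent harvests a fixed fraction of the stock. They suggest that other parametrizations, including neural networks, can be substituted, and that more expressive ones should come closer to an exact equilibrium.

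Later work found the potential property fragile. A potential for each stage game does not suffice (Leonardos et al., 2022; Zhang et al., 2021). Linear-quadratic games with full state feedback are potential only when the costs are identical, or nearly so. Guo and Zhang (2023) prove this under a rank condition, and Hosseinirad et al. (2023) prove it for two agents and a scalar state.

These results fix the policies and constrain the rewards. They leave open the possibility that VZZ exploit, namely that a well-chosen family restores the potential. We therefore fix the game and ask how large such a family can be. To our knowledge, no bound of this kind was known.

**Summary of contributions.** Under the assumptions of Section 2, we prove the following.

*i)* In common-pool games, an analytic potential family in which two agents can vary their policies has at most one effective parameter per agent (Theorem 1).

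*ii)* In Gaussian games, an agent's policies in an admissible potential family have at most the entropy of Lipschitz functions of the components that no rival moves, up to a constant factor and a polylogarithmic term (Theorem 2).

*iii)* For common-plus-private rewards, new potential families attain this bound whenever such a component exists (Theorem 3).

*iv)* For these rewards, selecting an admissible potential family that contains a near-equilibrium takes, in the worst case, the same order of bits as specifying a near-equilibrium (Corollary 1).

*v)* For Gaussian games with a scalar state, we determine how the obstruction weakens for approximate potentials, up to a logarithm in the exponent (Proposition 1).

## 2 Problem Setting for Potential Families

There are $N\ge2$ agents with scalar actions $a_k$, rewards $r_k(x,a)$ and discount factor $\gamma\in(0,1)$. Policies are deterministic and stationary. A *family* is a product $\Pi=\prod_k\Pi_k$ of nonempty sets of policies. The value of profile $\pi$ for agent $k$ is

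$$V_k^\pi(x)=\mathbb E\Big[\sum_{i\ge0}\gamma^i r_k(x_i,\pi(x_i))\,\Big|\,x_0=x\Big].$$

**Definition 1.** A family is *$\alpha$-potential* if there is a function $\Phi^\pi(x)$ such that

$$\big|[V_k^{\pi'}(x)-V_k^{\pi}(x)]-[\Phi^{\pi'}(x)-\Phi^{\pi}(x)]\big|\le\alpha$$

for every state $x$, every agent $k$ and all $\pi,\pi'\in\Pi$ that differ only in agent $k$. It is *potential* if this holds with $\alpha=0$.

This follows Leonardos et al. (2022) and Guo et al. (2023). VZZ also require $\Phi$ to be the value of a stage reward $J$. Our impossibility results do not need this requirement, and our constructions meet it.

The first class of games contains the great fish war.

**Assumption 1 (common-pool games).** The state is $x>0$, the rewards are $r_k=u_k(a_k)$ with $u_k:(0,\infty)\to\mathbb R$ strictly concave, and

$$x_{i+1}=\theta_i\,F\Big(x_i-\sum_k a_{k,i}\Big).$$

Here $F:(0,\infty)\to(0,\infty)$ is continuous and strictly increasing. Either $\theta_i\equiv1$, or the $\theta_i$ are i.i.d. and nondegenerate lognormal.

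The policies $\pi_k(x,w_k)$ are real-analytic on $(0,\infty)\times\mathbb W_k$, where $\mathbb W_k\subseteq\mathbb R^{W_k}$ is open, convex and possibly very small. Every profile satisfies $\pi_k>0$ and $\sum_k\pi_k<x$, and has $\mathbb E\sum_i\gamma^i|r_k|<\infty$. In the lognormal case this sum is at most $M(x^M+x^{-M})$, where $M$ may depend on the profile.

The number of *effective parameters* of agent $k$ ignores redundancy in the parametrization:

$$n_k=\max_{w_k}\ \dim\operatorname{span}\{\nabla_{w_k}\pi_k(x,w_k):x>0\}.$$

The second class has a multidimensional state and general rewards.

**Assumption 2 (Gaussian games).** The state is $x\in\mathbb R^S$, the actions lie in $[0,1]$, the rewards are bounded and Lipschitz, and

$$x_{i+1}=f(x_i)+\sum_k b_ka_{k,i}+\theta_i .$$

The $\theta_i$ are i.i.d. centered Gaussian with covariance $\Sigma\succ0$. Each $b_k$ is a nonzero multiple of a coordinate vector, and we say that agent $k$ *moves* that component. The drift $f$ is Lipschitz and strongly monotone: $(f(x)-f(x'))^\top(x-x')\ge\mu|x-x'|^2$ for some $\mu>0$.

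Several agents may move the same component, and $f$ may couple all components. Let $m_k\le S-1$ be the number of components that no agent $j\ne k$ moves. Write $\bar g(\xi)=\mathbb E\,g(\xi+\theta)$. Fix $\kappa>0$, and fix $L>0$ with $L\sum_l|b_l|<\mu$.

For $p\in\Pi_k$ and $\sigma\in\Pi_{-k}$, the difference between the action values of agents $k$ and $j$ is

$$Q_j^p(x,a)=(r_k-r_j)(x,a,\sigma(x))+\gamma\,\big(\bar V_k^{p,\sigma}-\bar V_j^{p,\sigma}\big)\Big(f(x)+b_ka+\sum_{l\ne k}b_l\sigma_l(x)\Big).$$

**Definition 2.** A family is *admissible for agent $k$* if:

(a) all its policies are $L$-Lipschitz;

(b) the set $\{\sigma_j(x):\sigma_j\in\Pi_j\}$ is infinite for every $x$ and every $j\ne k$;

(c) for some $\sigma\in\Pi_{-k}$, we have $|Q_j^p(x,a)-Q_j^p(x,a')|\ge\kappa|a-a'|$ for all $p\in\Pi_k$, $j\neq k$, $x$, $a$ and $a'$.

Condition (b) gives the rivals a choice, and (c) says that they disagree with agent $k$ about its action. Some such conditions are necessary, since every family is potential if the rivals have one policy each or the game is cooperative.

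Condition (c) can be checked from the rewards. By fact (F1) in Appendix A, it holds for *every* family if each $r_k-r_j$ is continuously differentiable in $a_k$ with

$$|\partial_{a_k}(r_k-r_j)|\ge\kappa+\tfrac{\gamma}{1-\gamma}\|r_k-r_j\|_\infty\,|\Sigma^{-1/2}b_k| .$$

We measure capacity on the cube $K=[0,1]^S$. The *entropy* $H(\varepsilon,\Pi_k)$ is the logarithm of the largest number of policies in $\Pi_k$ whose pairwise $L^1(K)$ distances exceed $\varepsilon$. The set of all $L$-Lipschitz policies has entropy $\Theta(\varepsilon^{-S})$. The constants $c,C>0$, and the meaning of "small $\varepsilon$", may depend on the game, $L$ and $\kappa$, but never on the family.

## 3 Standard Approach to Potential Families

The usual way to obtain a potential is to write $r_k=J+\Theta_k$, where agent $k$ cannot affect the value of $\Theta_k$. VZZ list three cases:

*i)* $\Theta_k=0$, so that the game is cooperative;

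*ii)* $\Theta_k$ depends only on the rivals' parameters;

*iii)* the agents use disjoint state components.

With decoupled dynamics, the third case gives infinite-dimensional potential families (Guo and Zhang, 2023; Jordan and Kamgarpour, 2026).

The fish war belongs to the second case. It has $u_k=\log$ and $F(y)=y^\lambda$ with $0<\lambda<1$. For $\pi_k=w_kx$ with $0<w_k<1/N$, VZZ's decomposition reads

$$r_k=J-\sum_{j\ne k}\log w_j,\qquad J=\sum_l\log a_l-(N-1)\log x .$$

This family is potential, with or without lognormal noise. It satisfies Assumption 1 and has $n_k=1$.

A limit on all potential families cannot be read off this list, because the list is not exhaustive (see Section 5). We work directly from Definition 1 instead.

## 4 Capacity of Potential Families

Our bounds come from examining two policies of one agent that *cross*, that is, choose the same action at some state.

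**Lemma 1.** *Let $\Pi$ be $\alpha$-potential. Take $p,q\in\Pi_k$, $\sigma\in\Pi_{-k}$ and $j\ne k$, and put*

$$\Delta=(V_k^{q,\sigma}-V_j^{q,\sigma})-(V_k^{p,\sigma}-V_j^{p,\sigma}).$$

*If $p(x)=q(x)$, then for every $\sigma'\in\Pi_{-k}$ that differs from $\sigma$ at most in agent $j$,*

$$\big|\Delta(x)-\gamma\,\mathbb E[\Delta(x_1)\mid x_0=x,\ a_0=(p(x),\sigma'(x))]\big|\le8\alpha .$$

*Proof.* Define $\Delta'$ like $\Delta$, with $\sigma'$ in place of $\sigma$. Consider mixed differences over the four profiles $\{p,q\}\times\{\sigma,\sigma'\}$, as in Monderer and Shapley (1996). Those of $V_k$ and $V_j$ are both within $2\alpha$ of that of $\Phi$, so $|\Delta'-\Delta|\le4\alpha$ everywhere. The profiles $(p,\sigma')$ and $(q,\sigma')$ act identically at $x$. Subtracting their Bellman equations gives $\Delta'(x)=\gamma\mathbb E[\Delta'(x_1)]$, and the claim follows. ∎

For $\alpha=0$, a crossing thus forces the expectation of $\Delta$ to be constant over all transitions that the rival can produce. Two parameters generate enough crossings to contradict strict concavity (proof in Appendix B).

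**Theorem 1.** *Let Assumption 1 hold and let the family be potential. If $n_j\ge1$ for some $j\ne k$, then $n_k\le1$.*

The family of VZZ attains this bound. Replacing just one agent's policy by $w_1x+w_1'x/(1+x)$, with $0<w_1,w_1'<1/(2N)$, destroys the potential. So does any analytic neural network that satisfies Assumption 1 and has two effective parameters. Since each $u_k$ may be rescaled, the theorem also covers potentials with constant positive weights.

With several state components, the rivals may move only some of them, and the rest leave room for more policies (proof in Appendix C).

**Theorem 2.** *Let Assumption 2 hold. Every potential family that is admissible for agent $k$ satisfies*

$$H(\varepsilon,\Pi_k)\le C\big(\varepsilon^{-m_k}+\log^{S+1}(1/\varepsilon)\big),\qquad 0<\varepsilon\le\tfrac12 .$$

To attain this bound, we consider rewards of the form

$$r_k(x,a)=r_0(x,a)+u_k(a_k),\qquad u_k\in C^1[0,1],\quad u_k'\ge2\kappa, \tag{1}$$

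with $r_0$ bounded and Lipschitz. We parametrize the *value* of the private term $u_k$, and then solve for a policy that delivers this value whatever the rivals do. This is the principle behind equalizer and zero-determinant strategies (Boerlijst et al., 1997; Press and Dyson, 2012; McAvoy and Hauert, 2016; see Ueda, 2026, for stochastic games).

Set

$$\tau=\min\Big\{\frac\kappa4,\ \frac{\kappa}{2\max_l|b_l|},\ \frac{\kappa L}{1+\operatorname{Lip}f}\Big\}.$$

Let $\mathcal B_k$ be the set of $\tau$-Lipschitz functions $\beta:\mathbb R^S\to[-\tau,\tau]$ that depend only on the $m_k$ components that no rival of $k$ moves. For $w\in[\frac14,\frac34]$ and $\beta\in\mathcal B_k$, let $\pi_k^{w,\beta}(x)$ be the solution $a\in[0,1]$ of

$$u_k(a)+\gamma\,\bar\beta\big(f(x)+b_ka\big)=u_k(w)+\beta(x). \tag{2}$$

Let $\Pi_k^\star$ be the set of these policies. The next theorem is proved in Appendix D.

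**Theorem 3.** *Let Assumption 2 and (1) hold. Then (2) has a unique solution. The family $\Pi^\star=\prod_k\Pi_k^\star$ is admissible for every agent and is potential, with $\Phi$ the value of $J=r_0+\sum_lu_l(a_l)$. For every $k$ with $m_k\ge1$ and all small $\varepsilon$,*

$$H(\varepsilon,\Pi_k^\star)\ge c\,\varepsilon^{-m_k}.$$

Hence, for rewards (1) and $m_k\ge1$, the largest entropy of an admissible potential family is $\Theta(\varepsilon^{-m_k})$. One family attains it for all such agents at once.

The lost dimensions limit the quality of equilibria. Define

$$\operatorname{gap}(\pi)=\max_l\int_K\Big(\sup_{\pi_l'}V_l^{\pi_l',\pi_{-l}}(x)-V_l^\pi(x)\Big)dx,$$

where the supremum is over all measurable policies. Whether a family is potential or admissible does not depend on $r_0$, so one might hope to choose a good family before learning $r_0$. The next result rules this out (proof in Appendix E).

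**Corollary 1.** *Fix an agent $k$, dynamics as in Assumption 2, and utilities as in (1). There is a set $\mathcal R$ of common rewards $r_0$, each giving a game with an exact equilibrium in $L$-Lipschitz policies, such that the following hold for all small $\varepsilon$.*

*i) Suppose that $n$ potential families are admissible for agent $k$, and that for each $r_0\in\mathcal R$ one of them contains a profile with gap at most $\varepsilon^2$. Then $\log n\ge c\,\varepsilon^{-S}$.*

*ii) Some list of at most $\exp(C\varepsilon^{-S})$ single profiles contains, for each $r_0\in\mathcal R$, one with gap at most $\varepsilon^2$.*

In particular, take $n=1$. For every such family, there is a game in this class in which all its profiles have gap above a fixed positive constant, however many parameters the family has.

Finally, we allow $\alpha>0$. For $S=1$, measure how far two policies cross by

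$$\operatorname{cr}(p,q)=\min\Big\{\int_K(q-p)_+,\ \int_K(p-q)_+\Big\}.$$

The obstruction persists, but noise makes it exponentially weak at fine scales (proof in Appendix F).

**Proposition 1.** *Let Assumption 2 hold with $S=1$, and fix $\ell\in(0,\frac12]$, on which the constants may also depend. Consider families that are admissible for agent $k$, whose action sets in (b) contain intervals of length $\ell$, and that contain $p,q\in\Pi_k$ with $\operatorname{cr}(p,q)\ge\varepsilon$. For all small $\varepsilon$:*

*i) if such a family is $\alpha$-potential, then $\alpha\ge\exp(-C\varepsilon^{-2}\log(1/\varepsilon))$;*

*ii) under (1), some such family is $\alpha$-potential with $\alpha\le\exp(-c\,\varepsilon^{-2})$.*

## 5 Example

Two agents draw on two reservoirs that leak into each other. Let $S=N=2$, let $\Sigma$ be the identity, let $u_k(a)=a$, and let $r_0$ be any bounded Lipschitz reward. For $j\ne k$, the levels evolve as

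$$x_{i+1}(k)=\tfrac12x_i(k)+\tfrac14x_i(j)-a_{k,i}+\theta_i(k).$$

Here $\mu=\frac14$ and $m_1=m_2=1$, and we may take $\kappa=\frac12$ and any $L<\frac18$. Equation (2) becomes

$$a+\gamma\,\bar\beta_k\big(\tfrac12x(k)+\tfrac14x(j)-a\big)=w_k+\beta_k(x(k)).$$

Each $\beta_k$ can be a neural network of any size with one input, subject to the bound $\tau$ on its values and slope. The game is then an MPG although the dynamics are coupled. By Theorem 2, no admissible potential family has the entropy of Lipschitz functions of two inputs.

For $\beta_k=\tau\sin$ we have $\bar\beta_k=\tau e^{-1/2}\sin$, and the policy depends on both components. When the policies read every component, the condition in Theorem 2 of VZZ makes $r_1-r_2=\pi_1(x)-\pi_2(x)$ independent of $x$. This fails for $\beta_1=\tau\sin$ and $\beta_2=0$, so their condition is not necessary.

## 6 Conclusions

Choosing the policy family first can turn a noncooperative game into an MPG, but in the two classes studied here the family must be small. Common-pool games allow one effective analytic parameter per agent as soon as two agents have any. Admissible families in Gaussian games lose one input dimension for each component that a rival moves.

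For $m_k=0$ we obtain a polylogarithmic entropy bound and do not determine its exact order. Our results do not cover vector actions, policies with memory, or potentials that are valid from only one initial distribution.

## Appendix A: Standard Facts

**(F1)** If $g$ is measurable and grows at most exponentially, then $\bar g$ extends to an entire function. By uniqueness of Laplace transforms, $\bar g\equiv0$ only if $g=0$ almost everywhere. For bounded $g$, the Gaussian density gives

$$|\bar g(\xi+\mathrm i\zeta)|\le\|g\|_\infty e^{\zeta^\top\Sigma^{-1}\zeta/2},\qquad |b^\top\nabla\bar g(\xi)|\le\|g\|_\infty|\Sigma^{-1/2}b| .$$

**(F2)** On a cube in $\mathbb R^m$, $m\ge1$, the functions with given positive bounds on their size and Lipschitz constant have entropy $\Theta(\varepsilon^{-m})$ as $\varepsilon\to0$. This holds in both the uniform and the $L^1$ norm (Kolmogorov and Tikhomirov, 1959; Clements, 1963).

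**(F3)** Fix a ball $B\subset\mathbb R^S$ and a bound on $\|g\|_\infty$. For $\eta\le\frac12$, these functions $g$ can be split into at most $\exp(C\log^{S+1}(1/\eta))$ cells, within each of which $\sup_B|\bar g-\bar g'|\le\eta$. Indeed, by (F1) and Cauchy's estimates, it suffices to truncate the Taylor series of $\bar g$ at degree $O(\log(1/\eta))$ and to round each coefficient to $O(\log(1/\eta))$ bits.

**(F4)** A Lipschitz, strongly monotone map of a Euclidean space into itself is a bijection. Its inverse is Lipschitz and strongly monotone, with constants that depend only on those of the map.

**(F5)** Let $h$ be holomorphic with $|h|\le M$ on an open disc, and let $|h|\le\eta\le M$ on a nondegenerate segment inside it. Then $|h|\le\eta^\omega M^{1-\omega}$ on any given compact subset of the disc, where $\omega\in(0,1)$ depends only on the three sets. This is the two-constants theorem (Ransford, 1995, Section 4.3).

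## Appendix B: Proof of Theorem 1

Relabel so that $k=1$ and $j=2$. Suppose that the gradients of agent 1 span at least two dimensions at $w^0$, and that those of agent 2 span at least one at $v^0$. Freeze all other agents. Write $\pi(x,w)$ and $\sigma(x,v)$ for the policies of agents 1 and 2, and set

$$e(x,v)=x-\sigma(x,v)-\sum_{l\ge3}\pi_l(x),\qquad y(x,w,v)=e(x,v)-\pi(x,w).$$

Both functions take values in $(0,x)$, so neither is constant in $x$ on $(0,\infty)$. By analyticity, neither is constant in $x$ on any open interval.

Let $D_w=V_1-V_2$ under the profile $(w,v^0)$, and let $\Delta_w=D_w-D_{w^0}$. Write $\tilde g(y)=\mathbb E\,g(\theta F(y))$.

**Step 1: two crossings connect nearby policies.** Every open interval $X$ contains states $x,x'$ at which $\nabla_w\pi(\cdot,w^0)$ takes linearly independent values. Otherwise all $2\times2$ minors would vanish on $X\times X$, and hence everywhere. The map $w\mapsto(\pi(x,w),\pi(x',w))$ is then a submersion at $w^0$. So, given a neighborhood $O$ of $w^0$, every $w$ close enough to $w^0$ has a companion $w'\in O$ with

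$$\pi(x,w')=\pi(x,w^0),\qquad \pi(x',w')=\pi(x',w). \tag{3}$$

**Step 2: choice of two states.** The set $Z$ of states where $\nabla_w\pi(x,w^0)=0$ or $\nabla_v\sigma(x,v^0)=0$ is countable, by analyticity. The map $x\mapsto F(y(x,w^0,v^0))$ has countable fibers. We can therefore choose $x_0\notin Z$ whose image $x_1$ under this map is also outside $Z$. Put $y_i=y(x_i,w^0,v^0)$ for $i=0,1$.

**Step 3: $\Delta_w$ is locally constant.** Fix $i\in\{0,1\}$. Since $\nabla_v\sigma(x_i,v^0)\ne0$, there are $v^\pm$ with

$$y(x_i,w^0,v^-)<y_i<y(x_i,w^0,v^+).$$

By continuity and the intermediate value theorem, there are open intervals $X_i\ni x_i$ and $Y_i\ni y_i$, and a neighborhood $O$ of $w^0$, such that

$$Y_i\subseteq\{y(x,w',v):v\in\mathbb W_2\}\qquad\text{for all }x\in X_i,\ w'\in O .$$

Apply Step 1 to $X_i$ and $O$. By Lemma 1, the first crossing in (3) makes $\tilde\Delta_{w'}$ constant on $Y_i$. The second makes $\tilde\Delta_w-\tilde\Delta_{w'}$ constant on $Y_i$. Hence $\tilde\Delta_w$ is constant on $Y_i$ for every $w$ near $w^0$.

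It follows that $\Delta_w$ is constant on the open interval $F(Y_0)\ni x_1$. Without noise this is immediate. With lognormal noise, apply (F1) in the variable $\log x$. It shows that $\Delta_w$ is constant almost everywhere and, through the Bellman equation, that $\Delta_w$ is continuous.

**Step 4: the two agents value agent 1's deviations equally.** Write $e(x)=e(x,v^0)$ and

$$h(x,a)=u_1(a)+\gamma\tilde D_{w^0}(e(x)-a).$$

Subtracting the Bellman equations for $D_w$ and $D_{w^0}$ gives

$$h(x,\pi(x,w))-h(x,\pi(x,w^0))=\Delta_w(x)-\gamma\tilde\Delta_w(y(x,w,v^0)).$$

By Step 3, on some neighborhood $X\times O$ of $(x_1,w^0)$ the right side is a function $\chi(w)$ of $w$ alone. Apply Step 1 to this $X$ and $O$. Evaluating the left side at $x$ gives $\chi(w')=0$. Evaluating it at $x'$ gives $\chi(w)=\chi(w')$. Thus $\chi=0$ on a ball around $w^0$.

**Step 5: contradiction.** We have $\nabla_w\pi(x_1,w^0)\ne0$. The argument of Step 3 therefore gives open intervals $X'\subseteq X$ around $x_1$ and $Y$ around $y_1$ with the following property: for each $x\in X'$, the values $y(x,w,v^0)$ cover $Y$ as $w$ ranges over that ball. By Step 4, for each $x\in X'$ the function

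$$y\mapsto u_1(e(x)-y)+\gamma\tilde D_{w^0}(y)$$

is constant on $Y$. So, for $x,x'\in X'$, the difference $u_1(e(x)-y)-u_1(e(x')-y)$ is constant on $Y$. By strict concavity, this difference is strictly monotone in $y$ unless $e(x)=e(x')$. Hence $e$ is constant on $X'$, which we excluded at the start. ∎

## Appendix C: Proof of Theorem 2

Fix $\sigma$ from Definition 2(c). For $p\in\Pi_k$ and $j\ne k$, put

$$D_j^p=V_k^{p,\sigma}-V_j^{p,\sigma},\qquad \psi=f+\sum_{l\ne k}b_l\sigma_l,\qquad\phi_p=\psi+b_kp .$$

The functions $D_j^p$ are uniformly bounded. By (F1) and the Bellman equation $D_j^p(x)=Q_j^p(x,p(x))$, both $Q_j^p$ and $D_j^p$ are $C$-Lipschitz.

For a pair $p,q$, write $\delta=q-p$ and $\Delta_j=D_j^q-D_j^p$. The Bellman equations give

$$Q_j^p(x,q(x))-Q_j^p(x,p(x))=\Delta_j(x)-\gamma\bar\Delta_j(\phi_q(x)), \tag{4}$$

and therefore

$$\kappa|\delta(x)|\le|\Delta_j(x)-\gamma\bar\Delta_j(\phi_q(x))|\le C|\delta(x)| . \tag{5}$$

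Since $L\sum_l|b_l|<\mu$, the maps $\phi_p$ are uniformly Lipschitz and strongly monotone, with $|\phi_p(0)|\le C$. By (F4), the functions $\hat p=p\circ\phi_p^{-1}$ are well defined and $C$-Lipschitz. Write $\hat\delta=\hat q-\hat p$.

If $x=\phi_p^{-1}(\xi)$ and $x'=\phi_q^{-1}(\xi)$, then $\psi(x)-\psi(x')=b_k\hat\delta(\xi)$. The monotonicity modulus of $\psi$ exceeds $L|b_k|$, so $L|x-x'|\le|\hat\delta(\xi)|$. As $\delta(x)=q(x)-q(x')+\hat\delta(\xi)$, we get

$$|\delta(\phi_p^{-1}(\xi))|\le2|\hat\delta(\xi)| . \tag{6}$$

**Step 1: passing to a homogeneous subset.** Let $P\subseteq\Pi_k$ be finite, with pairwise $L^1(K)$ distances above $\varepsilon$. Step 3 will specify a ball $B$ and a constant $C_1\ge1$, neither depending on $P$ or $\varepsilon$. Set $\eta=\varepsilon/(2C_1)$. By (F3), there is $P'\subseteq P$ with

$$\log|P'|\ge\log|P|-C\log^{S+1}(1/\varepsilon)$$

such that every pair in $P'$ satisfies $\sup_B|\bar\Delta_j|\le\eta$ for all $j\ne k$.

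Write $p\sim_jq$ if $\Delta_j$ is invariant under all translations along $b_j$. This is an equivalence relation. Among any $n$ policies, at least $\sqrt n$ are all equivalent, or at least $\sqrt n$ are pairwise inequivalent. Apply this once for each rival. We obtain $P''\subseteq P'$ with $\log|P''|\ge2^{1-N}\log|P'|$, and a partition of the rivals into sets $I$ and $I'$, such that distinct members of $P''$ are equivalent for each $j\in I$ and inequivalent for each $j\in I'$.

In Steps 2 and 3, $p$ and $q$ are distinct members of $P''$.

**Step 2: the rivals in $I'$ order the policies.** We claim that $\hat\delta$ does not take both signs on any translate of $U'=\operatorname{span}\{b_j:j\in I'\}$.

Fix $j\in I'$. The analytic function $b_j^\top\nabla\bar\Delta_j$ is not identically zero. Otherwise $\bar\Delta_j$ would be invariant along $b_j$, and by (F1) and continuity so would $\Delta_j$. Its zero set $Z_j$ therefore has Lebesgue measure zero.

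Suppose that $\hat\delta(\xi)=0$. By (6), $p$ and $q$ cross at $\phi_p^{-1}(\xi)$. By Lemma 1 and condition (b), the analytic function $t\mapsto\bar\Delta_j(\xi+tb_j)$ takes a single value on an infinite bounded set. It is thus constant, and the whole line $\xi+\mathbb Rb_j$ lies in $Z_j$. Consequently, $\hat\delta$ has no zero on any line in direction $b_j$ through a point outside $Z_j$.

Now suppose that $\hat\delta(\xi)>0>\hat\delta(\xi')$ with $\xi'-\xi\in U'$. Join the two points by a path with one step along each $b_j$, $j\in I'$. Translate the path slightly, so that the signs at its ends persist and the step along $b_j$ starts outside $Z_j$ for every $j$. This is possible because the sets $Z_j$ are null. Then $\hat\delta$ changes sign along the path without vanishing, a contradiction.

**Step 3: the rivals in $I$ reduce the comparison to a slice.** Let $T$ be the coordinate subspace orthogonal to all $b_j$ with $j\in I$, and let $\operatorname{pr}$ be the orthogonal projection onto it. An integral over a zero-dimensional space means evaluation.

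The map $\Gamma=\operatorname{pr}\circ\,\phi_p^{-1}:T\to T$ is Lipschitz and strongly monotone, uniformly in $p$, and $|\Gamma(0)|\le C$. By (F4), there is a constant $R$ such that

$$\Gamma^{-1}(\operatorname{pr}K)\subseteq T_R:=T\cap[-R,R]^S .$$

For $x\in K$, let $\xi=\Gamma^{-1}(\operatorname{pr}x)$ and $x^*=\phi_p^{-1}(\xi)$. Then $x$ and $x^*$ differ only in components moved by rivals in $I$. Go from $x^*$ to $x$ by changing these components one at a time. All points visited lie in a fixed cube. Choose $B$ to contain the images of that cube under all the maps $\phi_q$.

On a step from $z$ to $z'$ along $b_j$, $j\in I$, we have $\Delta_j(z)=\Delta_j(z')$. So (5) gives

$$\kappa|\delta(z')|\le C|\delta(z)|+2\eta .$$

There are at most $S$ steps. Together with (6), this yields $|\delta(x)|\le C(|\hat\delta(\xi)|+\eta)$. Integrate over $K$ and change variables by the bi-Lipschitz map $\Gamma$:

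$$\varepsilon<\int_K|\delta|\le C_1\Big(\int_{T_R}|\hat\delta|+\eta\Big).$$

This defines $C_1$. We take $R$, $B$ and $C_1$ large enough for every possible $I$. Since $\eta=\varepsilon/(2C_1)$, we conclude that $\int_{T_R}|\hat\delta|>\eta$.

**Step 4: counting.** Write points of $T_R$ as $(y,z)$, where $y$ collects the $m_k$ components that no rival moves. The directions of the components in $z$ all lie in $U'$. Define $t_p(y)=\int\hat p(y,z)\,dz$, integrating each component of $z$ over $[-R,R]$. By Step 2, $\hat\delta(y,\cdot)$ does not change sign, so

$$\int_{[-R,R]^{m_k}}|t_q-t_p|\,dy=\int_{T_R}|\hat\delta|>\eta .$$

The functions $t_p$ are uniformly bounded and uniformly Lipschitz. If $m_k\ge1$, (F2) gives $\log|P''|\le C\varepsilon^{-m_k}$. If $m_k=0$, they are bounded numbers, and $\log|P''|\le C\log(1/\varepsilon)$. The two inequalities of Step 1 complete the proof. ∎

## Appendix D: Proof of Theorem 3

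**The policies are well defined.** The left side of (2) increases in $a$ with slope at least $2\kappa-\tau|b_k|\ge\kappa$. We have $u_k(0)-u_k(w)\le-\kappa/2$ and $u_k(1)-u_k(w)\ge\kappa/2$, while the two terms involving $\beta$ total at most $2\tau\le\kappa/2$ in absolute value. So there is exactly one solution in $[0,1]$. Its Lipschitz constant in $x$ is at most $\tau(1+\operatorname{Lip}f)/\kappa\le L$, which gives (a). Taking $\beta=0$ gives the constant policy $w$, and hence (b).

**The family is potential.** Let agent $k$ use $\pi_k^{w,\beta}$, and put $G_k=\beta+u_k(w)/(1-\gamma)$. The function $\bar\beta$ is invariant along every $b_j$ with $j\ne k$. Thus, whatever the rivals play, (2) says that

$$G_k(x)=u_k(\pi_k^{w,\beta}(x))+\gamma\,\mathbb E[G_k(x_1)\mid x_0=x].$$

As $G_k$ is bounded, it is the discounted value of the private term $u_k$. If $\Phi$ is the value of $J$, then $V_k=\Phi-\sum_{j\ne k}G_j$. The last sum does not depend on the policy of agent $k$, so $\Phi$ is a potential.

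Moreover, $V_k-V_j=G_k-G_j$ is $2\tau$-Lipschitz. Hence $\partial_aQ_j^p\ge2\kappa-2\tau|b_k|\ge\kappa$, which gives (c).

**The entropy is large.** Fix $w=\frac12$, and let $B$ be a ball containing $f(x)+b_ka$ for all $x\in K$ and $a\in[0,1]$. Subtracting (2) for $\beta$ and $\beta'$ gives, on $K$,

$$|\beta-\beta'|\le C_2\,|\pi_k^{w,\beta}-\pi_k^{w,\beta'}|+\sup_B|\bar\beta-\bar\beta'| .$$

By (F2), $\mathcal B_k$ contains at least $\exp(c\varepsilon^{-m_k})$ functions with pairwise $L^1(K)$ distances above $(C_2+1)\varepsilon$. Here functions on a cube are extended by composing with the nearest-point projection onto it. By (F3), a fraction at least $\exp(-C\log^{S+1}(1/\varepsilon))$ of them lie in one cell, on which the supremum above is at most $\varepsilon$. The corresponding policies are more than $\varepsilon$ apart. For $m_k\ge1$ and small $\varepsilon$, the polylogarithmic loss is absorbed into $c$. ∎

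## Appendix E: Proof of Corollary 1

Let $\mathcal F$ be the set of $L$-Lipschitz functions $g$ on $K$ with $|g-\frac12|\le\tau'$, extended to $\mathbb R^S$ by nearest-point projection. The constant $\tau'\in(0,\frac12]$ is chosen below. Let $\mathcal R$ consist of the rewards

$$r_0(x,a)=-u_k(a_k)-(a_k-g(x))^2,\qquad g\in\mathcal F .$$

Agent $k$ receives $-(a_k-g(x))^2$. Its best value is always zero, and it is attained by $g$.

Suppose that agent $k$ plays some $g'\in\mathcal F$. Then rival $j$ receives $u_j(a_j)$ plus a function of the state that is within $C\tau'$ of a constant. Its value from always playing $1$ is within $C\tau'/(1-\gamma)$ of a constant. By (F1), for small $\tau'$ the Gaussian average of this value has derivative at most $\kappa$ in absolute value along $b_j$. Since $u_j'\ge2\kappa$, the action $1$ attains the maximum in the Bellman equation at every state. Always playing $1$ is therefore a best response.

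Thus the profile in which agent $k$ plays $g$ and every rival plays $1$ is an exact equilibrium. With $g'$ in place of $g$, the gap is at most $\|g-g'\|_\infty^2/(1-\gamma)$. Letting $g'$ range over a uniform $\varepsilon\sqrt{1-\gamma}$-net of $\mathcal F$ proves *ii)*, by (F2).

For *i)*, the reward of agent $k$ at time zero shows that

$$\operatorname{gap}(\pi)\ge\int_K(\pi_k-g)^2\ge\Big(\int_K|\pi_k-g|\Big)^2 .$$

Take $\exp(c\varepsilon^{-S})$ members of $\mathcal F$ that are more than $3\varepsilon$ apart in $L^1(K)$. Each is within $\varepsilon$ of a policy of agent $k$ in one of the $n$ families, and these policies are more than $\varepsilon$ apart. Theorem 2, applied with $r_0=0$, gives

$$c\,\varepsilon^{-S}\le\log n+C\big(\varepsilon^{-m_k}+\log^{S+1}(1/\varepsilon)\big).$$

Since $m_k\le S-1$, the claim follows. ∎

## Appendix F: Proof of Proposition 1

Write $\Sigma=s^2$.

*i)* We may assume $\alpha\le1$. Fix a rival $j$ and use the notation of Appendix C. The Lipschitz bounds there and identity (4) did not use the potential.

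Since $\operatorname{cr}(p,q)>0$, the policies cross at some $x_0\in K$. The function $g=\Delta_j-\Delta_j(x_0)/\gamma$ is bounded by $C$ and is $C$-Lipschitz. By Lemma 1, $|\bar g|\le8\alpha/\gamma$ on an interval of length $\ell|b_j|$ whose center $\xi_0$ satisfies $|\xi_0|\le C$. By (F1) and (F5), $|\bar g|\le C\alpha^\omega$ on the closed complex unit disc around $\xi_0$.

Expand $t\mapsto g(\xi_0+st)$ in the Hermite polynomials that are orthonormal for the standard Gaussian measure. The coefficients are $h_n=s^n\bar g^{(n)}(\xi_0)/\sqrt{n!}$. Cauchy's estimate gives $|h_n|\le C\alpha^\omega s^n\sqrt{n!}$. We also have $\sum_nnh_n^2=s^2\,\mathbb E\,g'(\xi_0+\theta)^2\le C$. Splitting Parseval's sum at any $n\ge1$ gives

$$\nu^2:=\mathbb E\,g(\xi_0+\theta)^2\le C\alpha^{2\omega}(Cn)^n+C/n . \tag{7}$$

By Cauchy–Schwarz, $\int_K|g|\le C\nu$, and $|\bar g(\phi_q(x))|\le C\nu$ for $x\in K$. The right side of (4) is thus $c_0+\rho(x)$, where $c_0=(1-\gamma)\Delta_j(x_0)/\gamma$ and $\int_K|\rho|\le C\nu$.

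By (c) and continuity, $Q_j^p(x,\cdot)$ is strictly monotone, in the same direction for all $x$. So the left side of (4) is positive on one of the sets $\{q>p\}$ and $\{q<p\}$, and negative on the other. On at least one of them its product with $c_0$ is nonpositive, and there $\kappa|q-p|\le|\rho|$. Hence $\varepsilon\le C\nu$.

Take $n=\lceil C'\varepsilon^{-2}\rceil$ in (7), with $C'$ a large constant. We obtain $\varepsilon^2\le C\alpha^{2\omega}(Cn)^n$, which rearranges to the claim.

*ii)* Give each rival the constant policies in $[\frac14,\frac34]$. Give agent $k$ two policies: $p\equiv\frac12$, and the policy $q$ defined by

$$u_k(q(x))=u_k(\tfrac12)+\beta(x),\qquad\beta(x)=\frac{\kappa L}{\pi n}\sin(2\pi nx).$$

For large integers $n$, the policy $q$ is well defined and $L$-Lipschitz, and $\operatorname{cr}(p,q)\ge c_1/n$ for a constant $c_1>0$. Each difference $V_k-V_j$ is within $C/n$ of a constant, so (F1) gives (c) for large $n$.

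We have $\bar\beta=e^{-2\pi^2n^2s^2}\beta$. Hence $|\mathbb E\,\beta(x_i)|\le Ce^{-2\pi^2n^2s^2}$ for every $i\ge1$, under every profile. The value of the term $u_k$ therefore changes by at most $Ce^{-2\pi^2n^2s^2}$ when a rival deviates. The value of a rival's private term depends only on that rival's policy. So the value of $J=r_0+\sum_lu_l(a_l)$ satisfies Definition 1 with $\alpha\le Ce^{-2\pi^2n^2s^2}$. Taking $n=\lfloor c_1/\varepsilon\rfloor$ finishes the proof. ∎
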